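# Agnostic Boosting of Quantum Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an agnostic boosting theorem for hypotheses that are quantum channels, scored by entanglement fidelity on a single copy of their input. Suppose that a weak learner attains, on every source of examples, a $\gamma$ fraction of the advantage of the best channel in a class, up to an additive slack. Let $k$ be the output dimension, and let $r$ bound the number of Kraus operators of the weak hypotheses. If the slack is at most $\gamma$ times a fixed power of $\epsilon/\min(k,r)$, we obtain an improper learner that comes within $\epsilon$ of the best channel. The overhead is polynomial in the number of qubits, $1/\gamma$, $1/\epsilon$ and $\min(k,r)$. Such weak learners can therefore be boosted in polynomial time if they output *unitary circuits on any number of qubits*, or decoders for logarithmically many qubits. An unconditional lower bound shows that overhead $\Omega(\min(k,r))$ can be necessary. As corollaries, we agnostically learn channels of polynomial Pauli extent in polynomial time, and channels of polynomial Clifford extent in quasi-polynomial time.

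## 1 Introduction

Boosting turns a learner with a slight advantage into an accurate one [1]. Kalai and Kanade [2] and Feldman [3] showed that, under arbitrary noise, this can be done by descending a convex potential and changing the labels given to the weak learner. Designing an agnostic learner then comes down to detecting a faint correlation.

We ask whether the same holds when the object being learned is a quantum operation. For example, let half of an entangled pair pass through an unknown noise process. The learner sees copies of the result and must produce a circuit that restores the entanglement almost as well as the best circuit in some class. Is it enough to be able to find circuits that recover a small fraction of the optimum?

There are three obstacles to the classical argument. The input cannot be copied and the output is a quantum state, so weak hypotheses cannot vote. A linear combination of channels with amplified advantage is usually not a channel. Finally, the combination cannot be repaired in every round, as it is by the negation step of [2]. A quantum circuit that repairs a hypothesis calls it many times and cannot store its value, so nested repairs give circuits of exponential size.

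We determine the cost of boosting channels up to a polynomial. It is governed by the smaller of two quantities: the dimension $k$ of what a weak hypothesis *keeps*, and the dimension $r$ of what it *discards*.

- When $r$ is small, our booster forms superpositions of the weak hypotheses' Kraus operators. A convex potential keeps the result nearly normalized. The cost is polynomial in $\log k$, so the space of labels may be exponentially large.
- When $k$ is small, our booster forms affine combinations of weak hypotheses. It gives examples negative weight by *relabeling* them with Pauli operators. A potential with three time scales keeps the result nearly positive on the data.
- When both are large, weak learning can be easy although strong learning needs $\Omega(\min(k,r))$ examples.

Both boosters repair their hypothesis only once, at the end. In contrast to [2], they need a weak learner that works on every source, since they disturb the inputs. They also need its additive slack to be polynomially small, as quantified in Section 2.

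**Related work.** Agnostic boosting goes back to Ben-David, Long and Mansour [4] and to Kalai, Mansour and Verbin [5]. We take relabeling and the potential-based outlook from [2, 3]. Rescaling weak hypotheses by $1/\gamma$, taking Frank–Wolfe steps and projecting at the end follows [6, 7]. The quantum boosters of [8, 9, 10] learn classifiers of classical inputs.

The closest work is the boosting theorem of Arunachalam, Dutt, Gheorghiu and de Oliveira [11] for agnostically learning a pure state, developed further in [12]. It runs a weak learner on residual states and outputs a superposition of the results, and our first booster uses both ideas. In that problem every unit vector is a legal output. A channel must satisfy operator constraints in exponential dimension, and most of our work goes into enforcing them.

Agnostic process tomography was introduced in [13]. When the noise is given as an explicit matrix, optimal and near-optimal recovery maps can be computed in time polynomial in its dimension [14, 15]. We know of no earlier boosting theorem for channels with quantum outputs.

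Our circuits use singular value transformation [16]. The auxiliary variable in our second booster resembles the one in gradient temporal-difference learning [17]. Our lower bound adapts a familiar obstacle from multiclass boosting: a weak learner may only narrow the answer to a short list (see [18]).

### 1.1 Preliminaries

Let $X$ be a register of $n$ qubits and $Y$ a register whose dimension $k\ge2$ is a power of two. A *source* is an arbitrary density operator $\rho$ on $X\otimes Y$, and an *example* is a copy of $\rho$. We think of $Y$ as the label and write $\mu=\operatorname{tr}_Y\rho$. A hypothesis is a channel $h$ from $X$ to $\mathbb C^k$. With $|\Phi\rangle=k^{-1/2}\sum_y|y\rangle|y\rangle$, its *fidelity*, and that of a class $\mathcal C$ of channels, are
$$F(h,\rho)=\langle\Phi|(h\otimes \mathrm{id})(\rho)|\Phi\rangle,\qquad F(\mathcal C,\rho)=\sup_{c\in\mathcal C}F(c,\rho).$$
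We drop $\rho$ when it is the true source. If $\rho$ is the Choi state of a process $\mathcal N$, then $F(h)$ is the entanglement fidelity of $h\circ\mathcal N$. If the label is classical, $kF(h)$ is the probability of predicting it.

For $L:\mathbb C^k\to X$, put $|L\rangle=(L\otimes I)|\Phi\rangle$. We represent the completely positive map with Kraus operators $L_i^\dagger$ by $J=\sum_i|L_i\rangle\langle L_i|$. Every $J\succeq0$ arises in this way, and its fidelity is $\operatorname{tr}(J\rho)$. Define the *load*
$$E(J)=k\operatorname{tr}_YJ=\sum_iL_iL_i^\dagger .$$
The map is a channel exactly when $E(J)=I$. We identify an operator $Z$ on $X$ with $Z\otimes I$ in products with operators on $X\otimes Y$. For $J\succeq0$,
$$J\preceq E(J)\otimes I,\qquad \operatorname{tr}(ZJ)=\tfrac1k\operatorname{tr}\big(Z\,E(J)\big).\tag{1}$$
The first fact follows from $|\Phi\rangle\langle\Phi|\preceq I$. Random guessing, that is, outputting the maximally mixed state, has $J=I/k^2$ and fidelity $k^{-2}$.

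**Definition 1.** *A $(\gamma,\epsilon_0,\delta)$ agnostic weak learner for $\mathcal C$, where $0<\gamma\le1$, takes copies of any source $\sigma$ and, with probability at least $1-\delta$, outputs a classical description of a circuit for a channel $g$ with*
$$F(g,\sigma)-k^{-2}\ \ge\ \gamma\big(F(\mathcal C,\sigma)-k^{-2}\big)-\epsilon_0 .$$

This is the guarantee of [2], with advantage measured by fidelity. It implies
$$F(g,\sigma)\ge\gamma F(\mathcal C,\sigma)-\epsilon_0.\tag{2}$$

A *rank-$r$ hypothesis* is a list $L_1,\dots,L_r$ with $\sum_iL_iL_i^\dagger\preceq I$, in which each $L_i$ is supplied as a block $\langle0|U_i|0\rangle$ of a circuit. A circuit that discards $\log_2r$ qubits and restores its other ancillas gives such a list, and in that case $2^n\le rk$. Unitary circuits have $r=1$.

We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the operator and Frobenius norms, and $z_\pm=\max(\pm z,0)$. Functions of Hermitian operators act on eigenvalues.

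## 2 Formal boosting procedures and main results

The procedures appear in Figures 1 and 2. There and in Section 3, $1/\epsilon$ is an integer that is at least 2. The procedures have excess error at most $10\epsilon$, so the theorems follow by rescaling $\epsilon$. Both end by *rounding* an operator $J\succeq0$:
$$\operatorname{round}(J)=SJS,\qquad S=\max(E(J),1)^{-1/2}.$$
The result has load at most $I$. It becomes a channel, with no loss of fidelity, if a fixed state is output with the remaining probability.

---

**KRAUS BOOSTER**

Parameters: $\lambda=3/\epsilon$, $\kappa=\epsilon/r$, $q=\lceil 12r/(\gamma\epsilon^4)\rceil$, $\eta=\epsilon^2/(rq^2)$, $T=\lceil\eta^{-1}\ln(1/\epsilon)\rceil$, and $\phi(z)=\frac2\epsilon(\sqrt z-1)_+^2$.

1. Let $J=0$.
2. Repeat $T$ times:
   - a) Let $Z=\phi'(E(J))\otimes I$, $Q=Z+\kappa I$ and $M_0=0$.
   - b) For $s=0,\dots,q-1$: let $A_s=(I+QM_s)^{-1}$, run the weak learner on the source proportional to $\sigma_s=A_s\rho A_s^\dagger$ to get $g_s$, and let $M_{s+1}=M_s+J_{g_s}/\lambda$.
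   - c) Let $L_1,L_2,\dots$ be all the operators in these $q$ hypotheses. Compute a Hermitian estimate of the matrix $\Gamma_{ij}=\langle L_i|\rho-Q|L_j\rangle$, accurate to within 1 in operator norm.
   - d) If the estimate has a unit eigenvector $u$ with eigenvalue above 2, let $G=|L\rangle\langle L|$ with $L=\sum_ju_jL_j$. Otherwise let $G=0$.
   - e) Update $J\leftarrow(1-\eta)J+\eta G$.
3. Output $\operatorname{round}(J)$.

---

Figure 1: Boosting hypotheses with few Kraus operators.

For the second procedure, let $\omega=\mu\otimes I/k$ be the source with its label randomized, and define
$$\langle\!\langle A,B\rangle\!\rangle=\tfrac14(A+B)\omega(A+B)^\dagger-\tfrac14(A-B)\omega(A-B)^\dagger .\tag{3}$$

---

**RELABELING BOOSTER**

Parameters: $R=2k^2/\epsilon^2$, $w=1/(54R^5)$, $\nu=R/w$, $\alpha=w/(4\epsilon R^3)$, $U=16R^2/\gamma$, $\beta=\alpha\epsilon/(10U^2)$, $T=\lceil R/(\alpha\epsilon\beta^3)\rceil$, and $\theta_j=1/R+jw$ for $0\le j<\nu$.

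1. Let $J=I/k^2$, and let $p_j=v_j=0$ for all $j$.
2. Repeat $T$ times:
   - a) For each $j$, let $x_j=(1-|J+\theta_j|/w)_+$ and $d_j=I-(J+\theta_j)v_j-p_j$.
   - b) Let $D=\alpha\rho+\alpha\langle\!\langle-2\epsilon J,I\rangle\!\rangle+\frac1\nu\sum_j\langle\!\langle d_j/\sqrt w,\sqrt w\,v_j\rangle\!\rangle$. Expand by (3) and write $D=D_1-D_2$, where $D_1$ collects the added terms and $D_2$ the subtracted terms.
   - c) Run the weak learner on the source proportional to $\sigma=D_1+\sum_{P\ne I}(I\otimes P)D_2(I\otimes P)$, where $P$ ranges over Pauli operators on the label. Call its output $g$.
   - d) Let $G=I/k^2+(J_g-I/k^2)/\gamma$.
   - e) Update $J\leftarrow J+\beta(G-J)$, $\ p_j\leftarrow p_j+\beta^2(d_j-x_j)$ and $v_j\leftarrow v_j+\beta^3x_j$.
3. For every iterate $J$, estimate the fidelity of $\operatorname{round}(J_+)$ to within $\epsilon/2$ on fresh examples. Output the best.

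---

Figure 2: Boosting hypotheses with small outputs.

In the following theorems $c_0>0$ is an absolute constant.

**Theorem 1.** *Let $2^n\le rk$. Suppose that, on every source, $\mathcal W$ outputs a rank-$r$ hypothesis that satisfies (2) with probability at least $1-\delta$, and that $\epsilon_0/\gamma\le c_0\epsilon^4/r$. Then KRAUS BOOSTER makes $N=\operatorname{poly}(r/(\gamma\epsilon))$ calls to $\mathcal W$ and, with probability at least $1-(N+1)\delta$, outputs a circuit for a channel $h$ with*
$$F(h,\rho)\ge F(\mathcal C,\rho)-\epsilon .$$
*Its running time and number of examples are polynomial in $n,\log k,r,1/\gamma,1/\epsilon,1/\delta$ and the running time of $\mathcal W$.*

**Theorem 2.** *Let $\mathcal W$ be a $(\gamma,\epsilon_0,\delta)$ agnostic weak learner for $\mathcal C$ with $\epsilon_0/\gamma\le c_0\epsilon^{10}/k^{12}$. Then RELABELING BOOSTER satisfies the conclusions of Theorem 1 with $k$ in place of $r$. The weak hypotheses may have any number of Kraus operators.*

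Neither theorem restricts the source or the channels in $\mathcal C$. By choosing the appropriate procedure, we get overhead polynomial in $\min(k,r)$. Some such dependence is needed by every learning algorithm, whether or not it is a booster.

**Theorem 3.** *For all powers of two $k,r\ge2$, there is a class $\mathcal C$ with output dimension $k$ and $n\le2\log_2k$ for which the following hold.*

*(i) For all $\epsilon_0,\delta>0$, it has a $(\frac12,\epsilon_0,\delta)$ agnostic weak learner with rank-$r$ hypotheses and running time $\operatorname{poly}(n,1/\epsilon_0,\log(1/\delta))$.*

*(ii) Any algorithm that attains fidelity $F(\mathcal C)-\frac14$ with probability $0.9$ on every source needs at least $\min(k,r)/6$ examples.*

The applications in [2] were decision trees, through their small Fourier $\ell_1$ norm [19], and halfspaces, through low-degree approximation [20]. We obtain a counterpart of each method.

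A channel from $n$ qubits to $n$ qubits has *Pauli extent* at most $s$ if it has Kraus operators $\sum_Pa_{iP}P$ with $\sum_i(\sum_P|a_{iP}|)^2\le s$. *Clifford extent* is defined in the same way, with Clifford unitaries in place of Paulis. For example, the phase oracle of a decision tree with $t$ leaves has Pauli extent at most $t^2$. A Clifford circuit of any size with $t$ additional $T$ gates has Clifford extent at most $2^t$.

**Theorem 4.** *Let $k=2^n$, and let $\mathcal C$ consist of the channels of Pauli extent at most $s$. From copies of any source, one can find, with probability $0.9$, a circuit of fidelity at least $F(\mathcal C)-\epsilon$ in time $\operatorname{poly}(n,s,1/\epsilon)$. For Clifford extent at most $s$, the same holds in time $\operatorname{poly}(n)\,(s/\epsilon)^{O(\log(s/\epsilon))}$.*

A channel $c$ has *degree* at most $b$ if every term in the Pauli expansion of $J_c$ acts on at most $b$ qubits of $X$. Circuits of two-qubit gates with depth $\ell$ and arbitrary connectivity have degree at most $2^\ell\log_2k$.

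**Theorem 5.** *Let $\mathcal C$ consist of the channels of degree at most $b\ge1$. From copies of any source, one can find, with probability $0.9$, a circuit of fidelity at least $F(\mathcal C)-\epsilon$ in time $\operatorname{poly}(n^b,k,1/\epsilon)$.*

## 3 Analysis of the Boosting Algorithms

We first bound the loss from rounding. We then analyze each procedure with exact operators, assuming that all calls to the weak learner and all estimates succeed. Circuits and approximation errors are handled in Section 3.4. Throughout, $\zeta=\epsilon_0/\gamma$ and $c$ is an arbitrary member of $\mathcal C$.

### 3.1 Rounding

**Lemma 1.** *For $J\succeq0$ with load $E$,*
$$F(\operatorname{round}(J))\ \ge\ \operatorname{tr}(J\rho)-\epsilon-\frac2\epsilon\min\Big\{\tfrac1k\operatorname{tr}\big[(\sqrt E-1)_+^2\big],\ \operatorname{tr}\big[\mu(E-1)_+\big]\Big\}.$$

*Proof.* Let $F'=\operatorname{tr}(SJS\rho)\le1$ and $\Delta=\operatorname{tr}\big((I-S)J(I-S)\rho\big)$. The triangle inequality for $\|J^{1/2}\rho^{1/2}\|_2$ gives
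$$\operatorname{tr}(J\rho)\le(\sqrt{F'}+\sqrt\Delta)^2\le F'+2\sqrt\Delta+\Delta\le F'+\epsilon+2\Delta/\epsilon .$$
The operator $(I-S)J(I-S)$ has load $(\sqrt E-1)_+^2\preceq(E-1)_+$. Since $\Delta$ is at most the trace of this operator, the identity in (1) gives the first bound on $\Delta$. The inequality in (1) gives the second. □

### 3.2 Few Kraus operators

Assume $\zeta\le\epsilon^4/(6r)$. The potential for Figure 1 is
$$\Psi(J)=\operatorname{tr}(J\rho)-\tfrac1k\operatorname{tr}\phi(E(J)).$$
We have $\Psi(J_c)=F(c)$, and Lemma 1 gives $F(\operatorname{round}(J))\ge\Psi(J)-\epsilon$. The derivative $\phi'(z)=\frac2\epsilon(1-z^{-1/2})_+$ is nondecreasing and $1/\epsilon$-Lipschitz, with values in $[0,2/\epsilon]$. In particular $\kappa I\preceq Q\preceq\lambda I$.

The gradient of $\Psi$ is $\rho-Z$. It is not a positive operator, and relabeling to simulate its negative part would cost a factor of $k^2$. The next lemma shows that calls on positive operators suffice to find an ascent direction.

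**Lemma 2.** *In each round of Figure 1, $\|E(G)\|_\infty\le q$ and*
$$\operatorname{tr}\big(G(\rho-Z)\big)\ge\operatorname{tr}\big(J_c(\rho-Z)\big)-3\epsilon .$$

*Proof.* Suppose that step d) finds $u$. Then $\|L\|_\infty^2\le\|\sum_jL_jL_j^\dagger\|_\infty\le q$, and
$$\operatorname{tr}(G(\rho-Z))\ge u^\dagger\Gamma u\ge1\ge\operatorname{tr}(J_c(\rho-Z)).$$
Otherwise $G=0$ and $\Gamma\preceq3I\preceq\lambda I$. In this case we must show that $\operatorname{tr}(J_c(\rho-Z))\le3\epsilon$.

We first find a step at which $c$ has little overlap with $\sigma_s$. Let $N_s=(Q^{-1}+M_s)^{-1}$, so that $0\preceq N_s\preceq Q$ and $A_s=N_sQ^{-1}$. Let $\pi_s=\operatorname{tr}(\rho Q^{-1}N_sQ^{-1})$. Then
$$0\le\pi_s\le1/\kappa,\qquad\operatorname{tr}\sigma_s\le\lambda\pi_s\le\lambda/\kappa .$$
The operator $H=N_s^{1/2}J_{g_s}N_s^{1/2}/\lambda$ lies between $0$ and $I$. Hence
$$N_{s+1}=N_s^{1/2}(I+H)^{-1}N_s^{1/2}\preceq N_s^{1/2}(I-H/2)N_s^{1/2},$$
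which gives $\pi_s-\pi_{s+1}\ge\operatorname{tr}(J_{g_s}\sigma_s)/(2\lambda)$. Some $s<q$ therefore has $\operatorname{tr}(J_{g_s}\sigma_s)\le2\lambda/(\kappa q)$. By (2), this $s$ satisfies
$$\operatorname{tr}(J_c\sigma_s)\le\frac\lambda\kappa\Big(\frac2{\gamma q}+\zeta\Big)\le\epsilon^2.\tag{4}$$

We next bound the contribution of the rest of $\rho$. Write $M=M_s=BB^\dagger/\lambda$, where the columns of $B$ are the vectors $|L_j\rangle$ from $g_0,\dots,g_{s-1}$. The matrix $B^\dagger(\rho-Q)B$ is a principal submatrix of $\Gamma$. It has the same nonzero eigenvalues as $\lambda M^{1/2}(\rho-Q)M^{1/2}$, so
$$M^{1/2}\rho M^{1/2}\preceq K:=I+M^{1/2}QM^{1/2}.\tag{5}$$
Let $V=MA_s=M^{1/2}K^{-1}M^{1/2}$. Then $I=A_s+QV$, and
$$VQV=M^{1/2}K^{-1}(K-I)K^{-1}M^{1/2}\preceq V .$$
By (5), $\|K^{-1/2}M^{1/2}\rho^{1/2}\|_\infty\le1$, which means $\rho^{1/2}V\rho^{1/2}\preceq I$. It follows that $\|Q^{1/2}V\rho^{1/2}\|_\infty\le1$. Together with (4), this gives
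$$\sqrt{F(c)}=\|J_c^{1/2}(A_s+QV)\rho^{1/2}\|_2\le\epsilon+\|J_c^{1/2}Q^{1/2}\|_2=\epsilon+\sqrt{\operatorname{tr}(J_cQ)} .$$
As $F(c)\le1$, we get $F(c)\le\operatorname{tr}(J_cQ)+2\epsilon$. Finally, $\operatorname{tr}J_c=2^n/k\le r$, so $\operatorname{tr}(J_cQ)\le\operatorname{tr}(J_cZ)+\epsilon$. □

**Lemma 3.** *The final $J$ in Figure 1 satisfies $F(\operatorname{round}(J))\ge F(\mathcal C)-6\epsilon$.*

*Proof.* For $E,E'\succeq0$,
$$0\le\operatorname{tr}\big[\phi(E')-\phi(E)-\phi'(E)(E'-E)\big]\le\|E'-E\|_2^2/(2\epsilon).$$
This is Klein's inequality. It follows from the scalar case by summing over pairs of eigenvectors of $E$ and $E'$, weighted by their squared overlaps.

The left inequality gives $\operatorname{tr}((J_c-J)(\rho-Z))\ge F(c)-\Psi(J)$. All loads lie between $0$ and $qI$, so $\frac1k\|E(G)-E(J)\|_2^2\le rq^2$. By the right inequality and Lemma 2, one round increases $\Psi$ by at least
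$$\eta\big(F(c)-\Psi(J)-3\epsilon\big)-\frac{\eta^2rq^2}{2\epsilon}\ \ge\ \eta\big(F(c)-\Psi(J)-4\epsilon\big).$$
Since $\Psi(0)=0$, after $T$ rounds $F(c)-\Psi(J)\le(1-\eta)^T+4\epsilon\le5\epsilon$. Rounding loses at most another $\epsilon$. □

### 3.3 Small outputs

Assume $k^2\zeta\le w$, that is, $\zeta\le\epsilon^{10}/(1728k^{12})$. In Figure 2, the operators $G$ and $J$ are Hermitian, with load $I$ and operator norm at most $1/\gamma$. The constraint that may fail is $J\succeq0$.

One would like to add a penalty $\operatorname{tr}(\omega\psi(J))$ for a hinge-like function $\psi$. However, this need not be convex when $J$ and $\omega$ do not commute. We use a family of linear equations instead. Because $J_c\succeq0$, the equations $(J_c+\theta_j)v_j=I$ have bounded solutions. If $J$ has negative spectrum on the data, then no bounded $v$ comes close to solving the same equations for $J$, and $x$ witnesses this. The variable $v$ learns the solutions for $J_c$, while $p$ tracks their unobserved residual. Both are updated with bounded nesting, which keeps the circuits small.

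For operators on $X\otimes Y$, let $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(\omega A^\dagger B)$, and let $\|\cdot\|$ be the associated seminorm. For $\nu$-tuples of operators, average over $j$. Left multiplication by a Hermitian $H$ is symmetric for this form, and $\langle A,HA\rangle$ lies between $\|A\|^2$ times the extreme eigenvalues of $H$. Write $\mathbf 1=(I,\dots,I)$ and $(J+\theta)v=((J+\theta_j)v_j)_j$, and set
$$\operatorname{res}(J,v)=\mathbf 1-(J+\theta)v,\qquad f(J)=\operatorname{tr}(J\rho)-\epsilon\|J\|^2 .$$
Let $\operatorname{neg}(J)=\operatorname{tr}(\omega\Pi)$, where $\Pi$ is the spectral projector of $J$ onto $[-R,-1/R]$.

**Lemma 4.** *If $J$ is Hermitian with load $I$, then $F(\operatorname{round}(J_+))\ge f(J)-2\epsilon-\epsilon R^2\operatorname{neg}(J)$.*

*Proof.* We have $E(J_+)-I=E(J_-)\succeq0$ and $\operatorname{tr}(\mu E(J_-))=k^2\operatorname{tr}(\omega J_-)$. Since $J_+\succeq J$, Lemma 1 bounds the fidelity from below by $\operatorname{tr}(J\rho)-\epsilon-\epsilon R\operatorname{tr}(\omega J_-)$. Now apply the scalar inequality
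$$Rz_-\le1+R^2\,\mathbb 1[-R\le z\le-1/R]+z^2.\qquad\square$$

**Lemma 5.** *For $x$ as in step a) and any tuple $v$,*
$$\langle x,\operatorname{res}(J,v)\rangle-\tfrac12\|x\|^2\ \ge\ \frac{\operatorname{neg}(J)}{4\nu}-w^2\|v\|^2 .$$

*Proof.* The tent functions defining the $x_j$ take values in $[0,1]$ and sum to 1 on $[-R,-1/R]$. Hence $\langle x,\mathbf 1\rangle$ is at least both $\|x\|^2$ and $\operatorname{neg}(J)/\nu$. The $j$th tent vanishes unless $|z+\theta_j|\le w$, so $\|(J+\theta)x\|\le w\|x\|$. Thus
$$\langle x,(J+\theta)v\rangle\le w\|x\|\|v\|\le\tfrac14\|x\|^2+w^2\|v\|^2 .$$
The left side of the lemma is therefore at least $\frac14\langle x,\mathbf 1\rangle-w^2\|v\|^2$. □

The next lemma shows that relabeling lets the weak learner optimize against the signed operator $D$.

**Lemma 6.** *In each round of Figure 2,*
$$\operatorname{tr}\big((J_c-G)D\big)\le\alpha\epsilon\big(1+\|J_c-J\|^2\big)+\tfrac12\|d\|^2+\tfrac12w^2\|v\|^2 .$$

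*Proof.* Summing $(I\otimes P)D_2(I\otimes P)$ over all $k^2$ Paulis gives $k\operatorname{tr}_Y(D_2)\otimes I$. So $\sigma=D+k\operatorname{tr}_Y(D_2)\otimes I$, and $\operatorname{tr}(H\sigma)=\operatorname{tr}(HD)$ whenever $\operatorname{tr}_YH=0$. This applies to $J_g-I/k^2$ and to $J_c-I/k^2$. Definition 1 now yields
$$\operatorname{tr}((J_c-G)D)\le\zeta\operatorname{tr}\sigma\le w\operatorname{tr}(D_1+D_2).$$
The two terms of (3) have total trace $\frac12(\|A\|^2+\|B\|^2)$. Therefore
$$\operatorname{tr}(D_1+D_2)=\alpha\big(\tfrac32+2\epsilon^2\|J\|^2\big)+\frac{\|d\|^2}{2w}+\frac{w\|v\|^2}2 .$$
To finish, use $\|J\|^2\le2+2\|J_c-J\|^2$ and $w\le\epsilon/8$. □

We can now define the potential. Let $v^*=(J_c+\theta)^{-1}\mathbf 1$, so that $\|v^*\|\le R$. Put $e=v-v^*$ and $z=\operatorname{res}(J_c,v)=-(J_c+\theta)e$. The potential is
$$\Xi=\frac{\frac12\|d\|^2-\alpha f(J)}{\beta}+\frac{\|p-z\|^2}{2\beta^2}+\frac{\langle e,(J_c+\theta)e\rangle}{2\beta^3}.$$
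It depends on $c$ and is used only in the analysis.

**Lemma 7.** *Suppose that $\|v\|\le3R$ at the start of the current round and of all earlier rounds. Then the current round increases $\Xi$ by at most*
$$\alpha\big(F(\operatorname{round}(J_+))-F(c)+6\epsilon\big).$$

*Proof.* Let $y=\operatorname{res}(J,v)$, so that $d=y-p$. Multiplication by $J+\theta$ or $J_c+\theta$ has norm at most $2R/\gamma$. Hence $\|y\|,\|z\|\le7R^2/\gamma$. Also $\|x\|\le1$. The tuple $p$ is a convex combination of $0$ and earlier values of $y-x$, so $\|p\|\le8R^2/\gamma$.

With primes marking the new values,
$$d'=d-\beta(G-J)v-\beta^2(d-x)-\beta^3(J'+\theta)x,$$
$$p'-z'=(p-z)+\beta^2(d-x)+\beta^3(J_c+\theta)x .$$
Apart from the powers of $\beta$, each tuple on the right has norm at most $U$. Moreover, (3) gives, for Hermitian $H$,
$$\operatorname{tr}(HD)=\alpha\big(\operatorname{tr}(H\rho)-2\epsilon\langle J,H\rangle\big)+\langle d,Hv\rangle .\tag{6}$$
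Expanding the squares, the three parts of $\Xi$ increase by at most
$$-\operatorname{tr}((G-J)D)+7\beta U^2,\qquad\langle p-z,d-x\rangle+2\beta U^2,\qquad-\langle z,x\rangle+\beta U^2,$$
respectively. Since $f$ is quadratic and $(J_c-J)v=y-z$, equation (6) also gives
$$\operatorname{tr}((J_c-J)D)=\alpha\big(f(J_c)-f(J)+\epsilon\|J_c-J\|^2\big)+\langle d,y-z\rangle .$$
Use this and Lemma 6 to bound the first part. The unobserved tuple $z$ then cancels from the inner products:
$$-\langle d,y-z\rangle+\langle p-z,d-x\rangle-\langle z,x\rangle=-\|d\|^2+\langle d,x\rangle-\langle y,x\rangle .$$
The right side is at most $-\frac12\|d\|^2-\big(\langle x,y\rangle-\frac12\|x\|^2\big)$. By Lemma 5, the total increase is therefore at most
$$\alpha\big(f(J)-f(J_c)+\epsilon\big)-\frac{\operatorname{neg}(J)}{4\nu}+\tfrac32w^2\|v\|^2+10\beta U^2 .$$
Each of the last two terms is at most $\alpha\epsilon$. Furthermore, $1/(4\nu)=\alpha\epsilon R^2$ and $f(J_c)\ge F(c)-\epsilon$. Lemma 4 completes the proof. □

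**Lemma 8.** *Some iterate in Figure 2 satisfies $F(\operatorname{round}(J_+))\ge F(\mathcal C)-7\epsilon$.*

*Proof.* Otherwise there is a $c\in\mathcal C$ such that every iterate has fidelity below $F(c)-7\epsilon$. Initially $d=z=\mathbf 1$ and $f(J)\ge0$, so $\beta^3\Xi\le R/2+\beta$. At all times $f(J)\le1/\gamma$, so
$$\beta^3\Xi\ge\|e\|^2/(2R)-\beta .$$
While $\Xi$ is at most its initial value, we therefore have $\|e\|^2\le2R^2$ and hence $\|v\|\le3R$. By induction, Lemma 7 applies in every round and $\Xi$ falls by at least $\alpha\epsilon$ each time. Over $T$ rounds it falls by at least $R/\beta^3$, which contradicts the two bounds on $\beta^3\Xi$. □

### 3.4 Implementation

Call an operator $A$ *efficient* if, for every $\xi>0$, we can compute a circuit $W$ and a number $a$ with $\|a\langle0|W|0\rangle-A\|_\infty\le\xi$. Here $a$ must be polynomial in the parameters of the relevant theorem, and the time polynomial in these and $1/\xi$. We use the following results of [16].

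- Adjoints and products of such encodings, and linear combinations of polynomially many of them with polynomially bounded coefficients, can be encoded with polynomial overhead.
- If $A$ is Hermitian and $P$ is a real polynomial with $|P|\le\frac12$ on $[-1,1]$, then $P(A/a)$ can be encoded with $O(\deg P)$ uses of $W$ and $W^\dagger$.
- For any $A$ and any odd real polynomial $P$ with $|P|\le1$ on $[-1,1]$, the operator obtained by applying $P$ to the singular values of $A/a$ can be encoded at the same cost, with normalization 1.

In the last two items, an input error $\xi$ causes an output error $O(\deg P\cdot\sqrt{\xi/a})$. By Jackson's theorem, a function that is Hölder-$\frac12$ with a polynomially bounded constant has uniform $\xi$-approximations of polynomial degree. This covers the tents, $\phi'$, $\sqrt{z_+}$, and the inverse of a positive operator whose spectrum is polynomially bounded above and below. Consequently, *a constant number of levels* of these operations preserves efficiency.

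*Proof of Theorems 1 and 2.* Every operator in either figure is an exact function of a classical record, consisting of the circuits returned so far and the vectors $u$. Approximation errors therefore do not pass from one round to the next. Each $J_g$ is efficient: it is a block of $|\Phi\rangle\langle\Phi|$ conjugated by the circuit for $g$, or a sum of $r$ operators $L_i|\Phi\rangle\langle\Phi|L_i^\dagger$.

In Figure 1, each $L$ is a linear combination of the weak learner's operators, with stored coefficients. The load $E(J)$ is a linear combination of the products $LL^\dagger$. The operator $Q$ is a function of $E(J)$, and $A_s=(Q^{-1}+M_s)^{-1}Q^{-1}$. This is a constant number of levels. The entries of $\Gamma$ are expectations of efficient operators in $\rho$ or in $|\Phi\rangle$, so Hadamard tests estimate them to within $1/(qr)$.

In Figure 2, $J$ is a linear combination of $I$ and the $J_g$, and $x_j$ is a function of $J$. Next, $v_j$ is a linear combination of earlier values of $x_j$. Finally, $p_j$ is a linear combination of earlier values of $I-(J+\theta_j)v_j-x_j$. Again the number of levels is constant.

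Each source passed to the weak learner is thus a sum of polynomially many terms $A\rho A^\dagger$ or $A\omega A^\dagger$ with $A$ efficient. Its trace is at least $(1+q)^{-2}$ in Figure 1 and at least $\alpha$ in Figure 2. We prepare it by rejection sampling: choose a term at random, apply its encoding (with a common normalization) to a fresh example, and keep the result if the ancillas return to zero. An inverse-polynomial $\xi$ and polynomially many trials make the combined probability of failure, over all preparations and estimates, at most $\delta$. The $N$ calls add at most $N\delta$.

It remains to implement rounding. Let $V_0$ be an efficient Stinespring operator for the map being rounded. In Figure 1, where $J=\sum_ta_t|L^{(t)}\rangle\langle L^{(t)}|$, take $V_0=\sum_t\sqrt{a_t}\,L^{(t)\dagger}\otimes|t\rangle$. In Figure 2, take
$$V_0|\psi\rangle=\sqrt k\sum_y|y\rangle\otimes\sqrt{J_+}\big(|\psi\rangle|y\rangle\big).$$
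In both cases the first register is the output, and $V_0^\dagger V_0$ is the load. Rounding replaces each singular value $z$ of $V_0$ by $\min(z,1)$. By the third item above, a circuit of polynomial size implements this map with loss at most $\epsilon$ in fidelity. Lemmas 3 and 8 now give excess error at most $10\epsilon$, including the selection step in Figure 2. □

## 4 Applications

For each class it suffices to exhibit a weak learner. In every case $\delta$ can be made inverse polynomial in the number of calls by repetition or by taking more examples.

### 4.1 Channels of Bounded Extent

If $c$ has extent at most $s$ over the Pauli or Clifford unitaries, the triangle inequality for $\|\sigma^{1/2}|L_i\rangle\|$ gives
$$F(c,\sigma)\le s\max_W\langle W|\sigma|W\rangle,\tag{7}$$
where $W$ ranges over the same set of unitaries.

*Proof of Theorem 4.* The vectors $|P\rangle$ for Pauli operators $P$ form the Bell basis, as used in [21]. Measure $O(\epsilon_0^{-2}\log(1/\delta))$ copies of $\sigma$ in this basis and return the most frequent outcome. By the Dvoretzky–Kiefer–Wolfowitz inequality, all frequencies are accurate to within $\epsilon_0/2$. By (7), this learner satisfies (2) with $\gamma=1/s$ and $r=1$, so Theorem 1 applies.

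For Clifford extent we use two known facts.

- Given copies of a mixed state that has fidelity at least $t$ with some stabilizer state, one can find a stabilizer state of fidelity at least $t/2$, with high probability, in time $\operatorname{poly}(n)(1/t)^{O(\log(1/t))}$ [22].
- Efficiently computable local Clifford operations turn a bipartite stabilizer state into EPR pairs and unentangled qubits [23]. The state can thus be written as $a^{-1/2}|V\rangle$, where $V$ is a product of Cliffords and a stabilizer projector, and $\Pi=VV^\dagger$ is a stabilizer projector of rank $a2^n$.

Let $\zeta=c_0\epsilon^4$, $\tau=\zeta/s$ and $a_0=\tau^5/2^{12}$. Suppose $F(\mathcal C,\sigma)\ge\zeta$, so that some Clifford $W$ has $\langle W|\sigma|W\rangle\ge\tau$. Starting from $A=I$, run the algorithm of [22] with $t=\tau/4$ on the state proportional to $\sigma'=A\sigma A^\dagger$. If it returns $a^{-1/2}|V\rangle$ with $a\ge a_0$, output the rank-one hypothesis $L=A^\dagger V$. Otherwise set $A\leftarrow(I-\Pi)A$ and repeat.

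After $j\le32/\tau^2$ updates, telescoping gives $\|A^\dagger|W\rangle-|W\rangle\|\le j\sqrt{a_0}\le\sqrt\tau/2$. Hence $\operatorname{tr}\sigma'\ge\langle W|\sigma'|W\rangle\ge\tau/4$. So the state can be prepared by rejection sampling, the promise of [22] holds, and the returned state has overlap at least $\tau^2/32$ with $\sigma'$. Each update lowers $\operatorname{tr}\sigma'$ by at least this amount, so there are at most $32/\tau^2$ updates.

The output has fidelity at least $\gamma:=a_0\tau^2/32$. If instead $F(\mathcal C,\sigma)<\zeta$, we stop at the same time bound and output anything. In both cases (2) holds with $\epsilon_0=\gamma\zeta$, and Theorem 1 applies. □

### 4.2 Decoders of Low Degree

*Proof of Theorem 5.* Consider the Pauli operators $\pi=P\otimes P'$ in which $P$ has weight at most $b$ and $P'\ne I$. Their number is $m\le k^2(4n)^b$. Each $(I\pm\pi)/k^2$ represents a simple channel: measure $P$, and on outcome $o$ prepare $(I\pm oP'^{\mathsf T})/k$. Its advantage over random guessing is $\pm\operatorname{tr}(\pi\sigma)/k^2$.

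For $c\in\mathcal C$, the operator $J_c-I/k^2$ has zero partial trace over $Y$, so it equals $\sum_\pi a_\pi\pi$. Its operator norm is at most 1. Parseval's identity gives $\sum a_\pi^2\le1$, and so $\sum|a_\pi|\le\sqrt m$. Some $\pi$ therefore has
$$|\operatorname{tr}(\pi\sigma)|\ge\big(F(c,\sigma)-k^{-2}\big)/\sqrt m .$$
Estimating all $m$ expectations and returning the best of these channels is a weak learner with $\gamma=1/(k^2\sqrt m)$, for any inverse-polynomial $\epsilon_0$. Theorem 2 applies. □

## 5 Lower Bound

*Proof of Theorem 3.* Let $m=\min(k,r)/2$. The input consists of an address register of dimension $m$ and a data register of dimension $k$. Fix a Pauli $P\neq I$ on the data register. For $b\in\{0,1\}^m$, the channel $c_b$ measures the address $i$, applies $P^{b_i}$ to the data, and discards the address. Let $\mathcal C=\{c_b\}$. With $\Phi_0=|I\rangle\langle I|$ and $\Phi_1=|P\rangle\langle P|$,
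$$J_{c_b}=\sum_i|i\rangle\langle i|\otimes\Phi_{b_i}.$$

(i) Let $g$ discard the address and apply $P$ with probability $\frac12$. It has $2m\le r$ Kraus operators, and $J_g\succeq\frac12J_{c_b}$ for every $b$. If $\epsilon_0\ge k^{-2}$, always returning $g$ satisfies Definition 1 with $\gamma=\frac12$.

If $\epsilon_0<k^{-2}$, then $m$ and $k$ are at most $\epsilon_0^{-1/2}$. Measure the address of each example, and measure the data and label in the Bell basis. Return the channel that applies, at each address, the most frequent Pauli outcome there. This maximizes empirical fidelity over a class of $k^{2m}$ channels. That class contains $\mathcal C$ and has average fidelity $k^{-2}$. With $O((m\log k+\log(1/\delta))/\epsilon_0^2)$ examples, the result has fidelity at least $\max(F(\mathcal C),k^{-2})-\epsilon_0$, which suffices.

(ii) Choose $b$ uniformly at random and let $\rho_b=J_{c_b}/m$, so that $F(\mathcal C,\rho_b)=1$. An example can be generated from a pair $(i,b_i)$ with $i$ uniform, so we may give the learner $q$ such pairs instead.

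Restricted to one address, any hypothesis is a channel on $\mathbb C^k$, and its operator $J$ has trace 1. Since $\Phi_0$ and $\Phi_1$ are orthogonal projectors, its fidelities with them sum to at most 1. The expected fidelity at an unseen address is therefore at most $\frac12$, and overall it is at most $\frac12+\frac q{2m}$. A successful learner has expected fidelity at least $0.9\cdot\frac34$. This forces $q\ge0.35m\ge\min(k,r)/6$. □

## 6 Conclusion

Agnostic boosting extends to quantum channels under entanglement fidelity, for weak learners that work on every source with polynomially small slack. The overhead is polynomial when the weak hypotheses keep or discard only logarithmically many qubits. In general, an overhead exponential in the smaller of these two numbers is sufficient and can be necessary.

We have not optimized the exponents. In particular, our excess error scales as a root of $\epsilon_0/\gamma$, while the classical bound of [2] is linear in it. We do not know whether a linear dependence can be achieved with circuits of polynomial size.

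## References

[1] R. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.

[2] A. T. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.

[3] V. Feldman. Distribution-specific agnostic boosting. In *Innovations in Computer Science*, 2010.

[4] S. Ben-David, P. M. Long, and Y. Mansour. Agnostic boosting. In *COLT*, 2001.

[5] A. T. Kalai, Y. Mansour, and E. Verbin. On agnostic boosting and parity learning. In *STOC*, 2008.

[6] N. Brukhim, X. Chen, E. Hazan, and S. Moran. Online agnostic boosting via regret minimization. In *NeurIPS*, 2020.

[7] E. Hazan and K. Singh. Boosting for online convex optimization. In *ICML*, 2021.

[8] S. Arunachalam and R. Maity. Quantum boosting. arXiv:2002.05056, 2020.

[9] A. Izdebski and R. de Wolf. Improved quantum boosting. arXiv:2009.08360, 2020.

[10] S. Chatterjee, Tharrmashastha SAPV, and D. Bera. Efficient quantum agnostic improper learning of decision trees. arXiv:2210.00212, 2022.

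[11] S. Arunachalam, A. Dutt, A. Gheorghiu, and M. de Oliveira. Learning depth-3 circuits via quantum agnostic boosting. In *COLT*, 2026. arXiv:2509.14461.

[12] S. Arunachalam and A. Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425, 2026.

[13] C. Wadhwa, L. Lewis, E. Kashefi, and M. Doosti. Agnostic process tomography. arXiv preprint, 2024.

[14] A. S. Fletcher, P. W. Shor, and M. Z. Win. Optimum quantum error recovery using semidefinite programming. *Physical Review A*, 75:012338, 2007.

[15] H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *Journal of Mathematical Physics*, 43:2097–2106, 2002.

[16] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. In *STOC*, 2019.

[17] R. S. Sutton, H. R. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári, and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. In *ICML*, 2009.

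[18] N. Brukhim, A. Daniely, Y. Mansour, and S. Moran. Multiclass boosting: simple and intuitive weak learning criteria. In *NeurIPS*, 2023.

[19] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

[20] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. In *FOCS*, 2005.

[21] A. Montanaro and T. J. Osborne. Quantum Boolean functions. *Chicago Journal of Theoretical Computer Science*, 2010.

[22] S. Chen, W. Gong, Q. Ye, and Z. Zhang. Stabilizer bootstrapping: a recipe for efficient agnostic tomography and magic estimation. In *STOC*, 2025.

[23] D. Fattal, T. S. Cubitt, Y. Yamamoto, S. Bravyi, and I. L. Chuang. Entanglement in the stabilizer formalism. arXiv:quant-ph/0406168, 2004.
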